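# The Best-Response Query Complexity of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many best responses are needed to solve an unknown zero-sum game with $n$ actions, when each response names an action and no payoff is ever revealed. This is the feedback used by fictitious play. A cutting-plane method reaches accuracy $\varepsilon$ with $O(n^2\log(n/\varepsilon))$ queries. We prove matching lower bounds, up to logarithmic factors, for randomized algorithms. With exact best responses, $\Omega(n^2\log(1/\varepsilon)/\log n)$ queries are necessary for all sufficiently small $\varepsilon$. With responses that attain any fixed fraction $\rho<1$ of the best payoff, $\widetilde\Omega(n^2)$ queries are necessary already at $\varepsilon=n^{-1/2}$. For $\rho\le 1/14$ they are necessary at accuracy of order $1/\log n$, where $\widetilde O(n)$ exact responses suffice.

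## 1 Introduction

Fictitious play, introduced in [3] and shown to converge for zero-sum games in [20], repeatedly asks for a best response to a mixture of earlier actions. It never reads a payoff. Variants with inexact responses were analyzed in [17] and are used in self-play reinforcement learning [14]. Fictitious play itself can be extremely slow [4], which raises the question of what any algorithm can achieve with the same feedback. Goldberg and Marmolejo-Cossío [7] formalized this as the *best-response query* model. They asked how the number of queries depends on the numbers of actions and on the accuracy, and gave polynomial bounds when one player has a constant number of actions. For general-sum games, the communication bound of [9] implies that $n^{2-o(1)}$ queries are needed. That argument does not apply to zero-sum games, where the perturbed fictitious play of [12] needs only $O(n/\varepsilon^2)$ exact responses. Related work covers payoff queries [5, 10], payoff queries combined with best responses [13], and repeated play without observed payoffs [6, 1].

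An equilibrium has $n$ coordinates, while the game has order $n^2$ entries. To our knowledge, it has been open which of these numbers governs the best-response query complexity of zero-sum games. We show that it is $n^2$ once the accuracy is small enough, and give thresholds that depend on the quality of the oracle. Our contributions are: (1) for exact responses, we determine the high-accuracy complexity up to a factor $\log n$, (2) for responses of any fixed quality $\rho<1$, we prove a lower bound of $\widetilde\Omega(n\min\{n,\varepsilon^{-2}\})$, and (3) for coarse responses, we prove a near-quadratic lower bound at inverse-logarithmic accuracy, which separates them polynomially from exact responses.

## 2 Background

### 2.1 Best-Response Queries

> **Problem 1: Solving a Game from Best Responses**
>
> The environment fixes an unknown game $A$.
>
> **for** $t\le Q$ **do**
> - The learner selects a mixed strategy $y_t$.
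> - The oracle selects an action $i_t$ with $A(i_t,y_t)\ge\rho f(y_t)$.
> - The learner observes $i_t$ and nothing else.
>
> The learner outputs a mixed strategy $y$.

A *symmetric zero-sum game* is a matrix $A\in[-1,1]^{n\times n}$ with $A^\top=-A$. For a probability vector $y$, we write
$$A(i,y)=\sum_j A(i,j)\,y(j),\qquad f(y)=\max_i A(i,y),$$
and $y(T)=\sum_{j\in T}y(j)$. Two independent draws from $y$ tie in expectation, since $y^\top Ay=0$. Hence $f(y)\ge0$.

The parameter $\rho\in(0,1]$ in Problem 1 is the quality of the oracle, and $\rho=1$ means exact best responses. The oracle may choose among valid answers based on the history.

### 2.2 Solutions

A strategy $y$ is an *$\varepsilon$-solution* if $f(y)\le\varepsilon$, and an *equilibrium* if $f(y)=0$. An equilibrium exists by the minimax theorem, and every action in its support has payoff zero against it.

In a symmetric game the two players have the same best responses, and the duality gap of a pair $(x,y)$ is $f(x)+f(y)$. Our lower bounds therefore also hold for general zero-sum games with one oracle per player.

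### 2.3 Query Complexity

Let $Q_\rho(n,\varepsilon)$ be the least $Q$ for which some randomized algorithm outputs an $\varepsilon$-solution with probability at least $2/3$, for every game and every oracle of quality $\rho$. Computation is free, and queries may have any support and any precision.

A *span algorithm* is one whose queries and output are supported on action $1$ and the actions returned so far. Fictitious play started from action $1$ is a span algorithm, as is any variant that reweights or resamples its history.

## 3 Algorithms

### 3.1 Perturbed Fictitious Play

The method of [12] simulates two players for $T$ rounds. In each round, each player adds independent noise, uniform on $[0,\sqrt{T/n}]$, to the counts of the other player's actions, and best responds to the normalized result. Each has expected regret $O(\sqrt{nT})$; see [16]. It follows that
$$Q_1(n,\varepsilon)=O(n/\varepsilon^2).\tag{1}$$
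We use this known bound only for comparison.

### 3.2 Centroid Self-Play

Every answer certifies the linear inequality $A(i,y)\ge0$. Algorithm 1 maintains the games consistent with these inequalities and queries an equilibrium of a central one. It adapts the centroid method of [8], including the enlargement of the knowledge set. We identify skew-symmetric matrices with $\mathbb R^D$, where $D=n(n-1)/2$.

> **Algorithm 1: Centroid Self-Play**
>
> **Input:** $\rho,\varepsilon$. **Init:** $\mathcal K=[-1,1]^D$ and $r=\rho\varepsilon/(4D)$.
>
> **repeat**
> 1. Let $C$ be the centroid of $\mathcal K+[-r,r]^D$.
> 2. Query an equilibrium $y$ of $C$, and observe $i$.
> 3. If $X(i,y)\le\rho\varepsilon$ for all $X\in\mathcal K$, output $y$ and stop.
> 4. Replace $\mathcal K$ by $\{X\in\mathcal K: X(i,y)\ge0\}$.

### 3.3 Comparison to State-of-the-Art

The algorithms of [7] learn an approximate best response to every mixed strategy. Perturbed fictitious play tracks only order $n$ counts, but its cost is polynomial in $1/\varepsilon$. Algorithm 1 converges linearly and tolerates inexact answers, but it searches a space of dimension order $n^2$. The next section shows that the quadratic cost is unavoidable for either linear convergence or tolerance of coarse answers.

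## 4 Theoretical Results

We first state the upper bound, and then the lower bounds, which are our main results. The lower bounds hold for all sufficiently large $n$. Complete proofs are in the appendix.

**Theorem 4.1** *For every $\rho\in(0,1]$, Algorithm 1 outputs an $\varepsilon$-solution, and*
$$Q_\rho(n,\varepsilon)\ \le\ 1+\frac52\,n^2\ln\Big(1+\frac{2n^2}{\rho\varepsilon}\Big).$$

The proof is a standard volume argument, as in [8].

**Theorem 4.2** *Let the oracle return the exact best response of lowest index, and let $\varepsilon\le n^{-3}$. Then every randomized span algorithm that succeeds with probability $2/3$ on all games needs*
$$\Omega\Big(\frac{n^2\log(1/\varepsilon)}{\log n}\Big)\ \text{ queries.}$$

The proof uses a chain of actions with small offsets, as in [19]. Each step along the chain requires predicting a new random vector of length order $n$. Making a random matrix guard the informative queries is an idea from the memory lower bound of [18].

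**Theorem 4.3** *Let $\varepsilon\le n^{-17n}$. Then, even if ties are broken by lowest index,*
$$Q_1(n,\varepsilon)=\Omega\Big(\frac{n^2\log(1/\varepsilon)}{\log n}\Big).$$

An unrestricted learner can play actions it has never been shown, and can read payoff differences by locating exact ties. The proof handles this with nested rock-paper-scissors games, each of which hides all later ones.

**Theorem 4.4** *For every fixed $\rho<1$ there is $c_\rho>0$ such that, for all $\varepsilon\le c_\rho/\log n$,*
$$Q_\rho(n,\varepsilon)\ \ge\ c_\rho\,\frac{n\,\min\{n,\varepsilon^{-2}\}}{\log^2 n}.$$

The proof hides the chain among decoy actions, as in [2, 13], and adds actions that punish concentrated guesses.

**Theorem 4.5** *There is an absolute $c>0$ such that, for all $\rho\le1/14$ and $\varepsilon\le c/\log n$,*
$$Q_\rho(n,\varepsilon)\ \ge\ \frac{c\,n^2}{\log^2 n}.$$

The proof makes the learner climb the same ladder of actions again at every step of the hidden chain.

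### 4.1 Comparison to State-of-the-Art

We know of two earlier sources of lower bounds for zero-sum games. Counting possible outputs gives at best order $n\log(1/\varepsilon)/\log n$. The bound $\widetilde\Omega(\sqrt n)$ of [13] concerns running time when payoff queries are also available. Theorems 4.2 and 4.3 improve on the first by a factor $n$, and are within $O(\log n)$ of Theorem 4.1.

For fixed $\rho<1$, Theorem 4.4 matches Theorem 4.1 up to a polylogarithmic factor in $n/\varepsilon$ whenever $\varepsilon\le n^{-1/2}$. Theorem 4.5 does so throughout its range. At accuracy $c/\log n$, a game can be solved with $\widetilde O(n)$ exact responses by (1), or with $\widetilde O(n)$ payoff queries by [10]. Coarse responses are thus weaker than either by a factor $\widetilde\Omega(n)$.

In repeated play without payoffs, [6] bounds the expected absolute total payoff by $O(n\sqrt T)$, and [1] gives a matching lower bound. The opponent in that model may play arbitrarily, while our oracle must return a good response to every query.

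## 5 Conclusion

We have shown that solving a zero-sum game accurately from best responses alone takes a near-quadratic number of queries, so that Algorithm 1 is optimal up to logarithmic factors. Two ranges remain unresolved. For exact responses and unrestricted algorithms, our matching bound requires exponentially small $\varepsilon$. By (1) some restriction is necessary, but an inverse-polynomial one may suffice. For $1/14<\rho<1$ and $\varepsilon\gg n^{-1/2}$, our upper and lower bounds do not match.

## Appendix A: Theoretical Results

### A.1 Proof of Theorem 4.1

The true game stays in $\mathcal K$, because $A(i,y)\ge\rho f(y)\ge0$. If the algorithm stops, then $\rho f(y)\le A(i,y)\le\rho\varepsilon$, so the output is correct.

Consider a round that does not stop. Let $\mathcal B=\mathcal K+[-r,r]^D$ and $\ell(X)=X(i,y)$. Since $y$ is an equilibrium of $C$, we have $\ell(C)\le0$. Some $X'\in\mathcal K$ has $h=\ell(X')>\rho\varepsilon$.

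Since $|\ell(X)|\le\|X\|_\infty$, the next body lies in $\mathcal B\cap\{\ell\ge-r\}$. Contracting this set toward $X'$ by the factor $h/(h+r)$ maps it into $\mathcal B\cap\{\ell\ge0\}$. By [11], a halfspace whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume. So the volume is multiplied by at most
$$(1+r/h)^D(1-1/e)\le e^{1/4}(1-1/e)<e^{-1/5}.$$
The volume starts at $(2+2r)^D$ and is never below $(2r)^D$. There are therefore at most $5D\ln(1+1/r)$ such rounds. ∎

### A.2 Tools for the Lower Bounds

**Conventions.** Throughout, $n$ is sufficiently large. We may construct games with fewer than $n$ actions, since duplicating an action does not help the learner. We may use entries bounded by $B$ in absolute value, in which case success means $f(y)\le\varepsilon B$. We count the output as the last of $Q$ queries. Finally, we draw the game at random, so by averaging it suffices to consider deterministic algorithms.

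**Records.** A *record* is a sequence of $Q$ answers together with a nondecreasing list of at most $K$ query indices. There are at most
$$n^Q\,2^{Q+K}\tag{2}$$
records. Each determines its listed queries without reference to the game.

**The toll construction.** Let $S$ be a skew-symmetric matrix with a distinguished action $0$. Let $d$ be a power of two, and give every action $z\ne0$ a vector $v_z\in[-1,1]^d$. Let $H\in\{\pm1\}^{d\times d}$ be a Hadamard matrix, so $HH^\top=dI$. Given $M\ge1$ and $0<\lambda\le1/2$, set $G=M\sqrt d/\lambda$.

To form $A$, replace action $0$ by $4d$ clones, named $(j,\sigma)$ and $[j,\sigma]$ for $j\le d$ and $\sigma=\pm1$. Then:

- add $\sigma Mv_z(j)$ to the payoff of $(j,\sigma)$ against $z$;
- add $\sigma\sigma'GH_{jj'}$ to the payoff of $(j,\sigma)$ against $[j',\sigma']$;
- subtract the same amounts from the transposed entries.

For a strategy $y$, let $\bar y$ be the strategy in $S$ obtained by merging the clones. Set $u_j=y(j,+)-y(j,-)$ and $w_j=y[j,+]-y[j,-]$. The *toll* of $y$ is
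$$\tau(y)=\max\Big\{\Big\|M\sum_{z\ne0}y(z)v_z+GHw\Big\|_\infty,\ \ G\|H^\top u\|_\infty\Big\}.$$
To keep the toll small, the learner must use $w$ to predict $\sum_z y(z)v_z$.

**Lemma 1.**

(a) *The best clone has payoff $S(0,\bar y)+\tau(y)$.*

(b) *Every other action has $A(z,y)=S(z,\bar y)-M\langle v_z,u\rangle$. Moreover, $M|\langle v,u\rangle|\le\lambda\tau(y)$ for all $v\in[-1,1]^d$.*

(c) *If the entries of $S$ lie in $[-2,2]$ and $\tau(y)>9$, then all best responses are clones and $f(y)\ge7$.*

**Proof.** The clones have payoffs $S(0,\bar y)$ plus or minus the coordinates of the two vectors that define $\tau$. This gives (a). For (b), the formula follows from the construction. Since $\|H^\top u\|_2=\sqrt d\,\|u\|_2$, we have $\|u\|_2\le\|H^\top u\|_\infty$, and so
$$M|\langle v,u\rangle|\le M\sqrt d\,\|u\|_2\le\lambda G\|H^\top u\|_\infty.$$
For (c), note that $\tau-2>2+\tau/2$ when $\tau>9$. ∎

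**Lemma 2.** *From each of several disjoint pools of actions, independently draw a uniform subset of fixed size, containing at most a fraction $\pi$ of the pool. Let $y$ be a fixed strategy with weight at most $m$ on each pooled action. With probability at least $1-n^{-5}$, the total weight $F$ of the drawn actions satisfies*
$$F\le2\pi+5m\ln n.$$

**Proof.** Assume $m>0$. By Theorem 4 of [15], the expectation of a convex function of a sample sum is no larger without replacement than with replacement. With $e^x\le1+2x$ on $[0,1]$, this gives $\mathbb E\,e^{F/m}\le e^{2\pi/m}$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 4.2

Let $K=\lfloor n/2\rfloor$, and let $d$ be the largest power of two at most $n/8$. On actions $0,\dots,K$, define the skew-symmetric matrix $S$ by
$$S(k,l)=2-k/K\qquad(k>l).$$
Apply the toll construction with independent uniform vectors $v_k$, and with
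$$\lambda=\frac1{36K},\qquad M=\frac1{100\,\varepsilon K\sqrt d}.$$
The entries are bounded by $B=2G$, and $\varepsilon B=0.72$. We index the final game so that the learner's initial action is a clone.

Suppose the chain actions returned so far are $1,\dots,k$, with $k<K$. Then $\bar y$ is supported on $\{0,\dots,k\}$. If $\tau(y)>9$, the answer is a clone and $f(y)\ge7$.

Otherwise, Lemma 1 shows that each chain action has payoff within $1/(4K)$ of its payoff in $S$. For $j>k$ we have $S(j,\bar y)=2-j/K$. Hence $f(y)\ge3/4$, and no action beyond $k+1$ is a best response. If $k\ge1$ and the answer is $k+1$, comparison with action $k$ gives
$$2-\frac{k+1}K+\frac1{2K}\ \ge\ \Big(2-\frac kK\Big)\big(1-y(k)\big),$$
and so $y(k)\ge1/(4K)$.

Success therefore requires queries $y^1,\dots,y^{K-1}$ such that each $y^k$ has toll at most $9$, weight at least $1/(4K)$ on action $k$, and no weight on later chain actions.

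Fix a record whose listed queries have these weights. Given $v_1,\dots,v_{k-1}$, the condition $\tau(y^k)\le9$ confines each coordinate of $v_k$ to an interval of length $72K/M$. This has probability at most
$$36K/M\le3600\,\varepsilon n^{5/2}\le\varepsilon^{1/7}.$$
By (2), the success probability is at most $n^Q2^{Q+K}\varepsilon^{d(K-1)/7}$. It reaches $2/3$ only if $Q=\Omega(n^2\log(1/\varepsilon)/\log n)$. ∎

### A.4 Proof of Theorem 4.3

Let $d$ be as in A.3, and set
$$K=\lfloor n/7\rfloor,\qquad g=\frac1{6K},\qquad \kappa=n^{-12},\qquad \nu=\frac{\kappa^{2K+1}}{16}\ \ge\ n^{-4n}.$$

**The game.** Level $0$ contains action $0$. Each level $t=1,\dots,K$ contains actions $a_t,b_t,c_t$. Level $K+1$ contains one action $\star$. Draw $h_1,\dots,h_K$ independently and uniformly from $[1,2]$.

Let $S_0(z,0)=1$ for all $z\ne0$. For $1\le t\le K$, let
$$S_t(a_t,b_t)=h_t,\qquad S_t(b_t,c_t)=S_t(c_t,a_t)=1.$$
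For $z$ of level above $t$, let
$$S_t(z,a_t)=\kappa+g,\qquad S_t(z,b_t)=\kappa-g,\qquad S_t(z,c_t)=\kappa.$$
For $z$ of level below $t$, let
$$S_t(a_t,z)=S_t(b_t,z)=S_t(c_t,z)=\kappa/2.$$
All other entries follow by skew-symmetry or are zero. Set
$$S=S_0+\sum_{t=1}^K\kappa^{2t}S_t.$$
Its entries lie in $[-2,2]$. We will use the following fact.

**(F)** Against any strategy, all actions of level at least $t$ receive the same payoff from the terms before $S_t$. The terms after $S_t$ contribute at most $3\kappa^{2t+2}$ in absolute value to any action.

Apply the toll construction with independent uniform vectors $v_z$, with $\lambda=\nu/36$ and $M=\varepsilon^{-1/2}$. The entries are bounded by $B=2G$. Since $\varepsilon\le n^{-17n}$,
$$\varepsilon B=72\sqrt{\varepsilon d}/\nu<\nu/4.\tag{3}$$

**Step 1: A level hides the later ones unless it is passed.** For a strategy $x$ in $S$, let $m_t$ be its weight on levels at least $t$. Define
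$$D_t=x(a_t)-x(b_t),\qquad E_t=x(c_t)+g\,m_{t+1}-h_t\,x(a_t).$$
Call the four numbers
$$-E_t-h_tD_t,\qquad E_t,\qquad D_t,\qquad gD_t$$
the *core payoffs* of $a_t$, $b_t$, $c_t$, and any later action, respectively. By direct calculation, the payoffs of these actions in $S_t$ are their core payoffs plus a common shift, except that later actions get an extra $\frac\kappa2(3m_t-1)$.

Let $\mu_t$ be the largest of the first three core payoffs. Their combination with weights $1,1,h_t$ is zero. It follows that
$$\mu_t\ge0,\qquad |D_t|\le3\mu_t,\qquad |E_t|\le3\mu_t.\tag{4}$$

Say that $x$ *passes level $t$* if $m_t\ge1/4$ and $\mu_t\le4\kappa$. In that case,
$$g\,m_t\le g\big(2x(a_t)+|D_t|\big)+E_t+h_tx(a_t)\le4x(a_t)+24\kappa,$$
and so
$$x(a_t)\ge g/20\ge\frac1{20n},\qquad x(b_t)>0,\qquad |E_t|\le12\kappa.\tag{5}$$

Suppose instead that $x$ fails level $t$. In $S_t$, the best action of level $t$ exceeds every later action by
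$$\mu_t-gD_t-\frac\kappa2(3m_t-1)\ \ge\ \frac{\mu_t}2-\frac\kappa2(3m_t-1)\ \ge\ \frac\kappa8.$$
The last inequality holds both when $m_t<1/4$ and when $\mu_t>4\kappa$. By (F), the gap in $S$ is at least
$$\kappa^{2t}(\kappa/8-6\kappa^2)\ge\nu.\tag{6}$$

**Step 2: An equilibrium $x$ of $S$ has $x(\star)\ge1/2$.** Action $0$ loses to every other action, so $x(0)=0$ and $m_1=1$. We show that $m_t\ge1/2$ implies $m_{t+1}\ge m_t-3g$. Since $3gK=1/2$, the claim then follows by induction.

Assume $m_t\ge1/2$, so the extra payoff of later actions lies in $[\kappa/4,\kappa]$. Supported actions are best responses. By (F), each supported action of level at least $t$ thus has core payoff at least $\mu_t-\kappa-6\kappa^2$. The weighted sum of core payoffs is
$$x(a_t)(-E_t-h_tD_t)+x(b_t)E_t+x(c_t)D_t+m_{t+1}gD_t=0.$$
Hence $\mu_t\le2\kappa$, and $x$ passes level $t$. By (5), both $a_t$ and $b_t$ are supported.

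Suppose $c_t$ were also supported. The three actions get identical payoffs from all terms other than $S_t$. Their core payoffs would then be equal, and hence zero. A later action would exceed them by at least $\kappa^{2t}(\kappa/4-6\kappa^2)>0$, which is impossible.

So $x(c_t)=0$. Now (4) gives $x(a_t)\le g+6\kappa$ and $x(b_t)\le g+12\kappa$. Level $t$ has weight at most $3g$, as required.

**Step 3: A solution passes every level.** Call a query $y$ *$t$-deep* if $\tau(y)\le9$ and $\bar y$ passes levels $1,\dots,t$.

Suppose $y$ is not $K$-deep. If $\tau(y)>9$, then $f(y)\ge7$. Otherwise $\bar y$ fails some level, and (6) places $\star$ at least $\nu$ below the best payoff in $S$. With $x$ from Step 2,
$$0\le x^\top S\bar y\le\max_zS(z,\bar y)-\nu/2.$$
Lemma 1 gives $f(y)\ge\nu/2-9\lambda=\nu/4$. By (3), a successful output must be $K$-deep.

Let $y^t$ be the first $t$-deep query. Consider any earlier query. If its toll exceeds $9$, all its best responses are clones. Otherwise it fails a level $s\le t$, and by (6) and $18\lambda<\nu$, no action above level $s$ is a best response.

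The payoffs of clones and of actions up to level $t$ do not involve $h_{t+1},\dots,h_K$. Neither does the definition of $t$-deep. By induction over the queries, the existence and values of $y^1,\dots,y^t$ are determined by $(v_z)$ and $h_1,\dots,h_t$. In particular, they are independent of $h_{t+1}$.

**Step 4: The deep queries span many directions.** Drop the clone coordinates, and let $Y_t$ be the matrix with columns $y^1,\dots,y^t$. View each $E_s$ as a linear functional, of squared norm at most $6$. Let $L_t$ have rows $E_1,\dots,E_t$, so that $\|L_t\|^2\le n$. Define
$$\Phi_t=\det\big(I+\kappa^{-2}Y_t^\top Y_t\big),\qquad \Sigma_t=I+\kappa^{-2}Y_t^\top L_t^\top L_tY_t,\qquad \Psi_t=\det\Sigma_t.$$
Appending a row or column to $X$ cannot decrease $\det(I+X^\top X)$. So $\Phi_t$ and $\Psi_t$ are nondecreasing.

Write $\|z\|_*^2=z^\top\Sigma_t^{-1}z$. Let $p=(y^s(a_{t+1}))_{s\le t}$. The vector $(E_{t+1}(y^s))_{s\le t}$ has the form $q-h_{t+1}p$, where $(p,q,\Sigma_t)$ is independent of $h_{t+1}$ by Step 3. If $h^*$ minimizes $\|q-hp\|_*$, then $\|q-hp\|_*\ge|h-h^*|\,\|p\|_*$ for all $h$. Thus, outside an event of probability at most $K/(5n)\le1/35$,
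$$\|q-h_{t+1}p\|_*\ge\frac{\|p\|_*}{10n}\tag{7}$$
for every $t<K$ for which $y^t$ exists.

Assume that (7) holds and that $y^K$ exists. We claim that $\Phi_{t+1}\Psi_{t+1}\ge n^6\,\Phi_t\Psi_t$ for $1\le t<K$. The matrix determinant lemma and the ridge regression identity give
$$\frac{\Phi_{t+1}}{\Phi_t}=1+\min_\xi\Big\{\|\xi\|^2+\kappa^{-2}\|y^{t+1}-Y_t\xi\|^2\Big\}.$$
If the minimum is at least $1/\kappa$, the claim holds. Otherwise some $\xi$ has $\|\xi\|^2\le1/\kappa$ and $\|y^{t+1}-Y_t\xi\|\le\sqrt\kappa$. Applying (5) to $y^{t+1}$,
$$\|L_tY_t\xi\|\le12\kappa\sqrt n+\sqrt{n\kappa}\le2\sqrt{n\kappa},\qquad \langle p,\xi\rangle\ge\frac1{20n}-\sqrt\kappa\ge\frac1{40n}.$$
So $\xi^\top\Sigma_t\xi\le5n/\kappa$, and the Cauchy–Schwarz inequality gives $\|p\|_*^2\ge\kappa/(8000n^3)$. Appending the row $E_{t+1}$ and using (7),
$$\frac{\Psi_{t+1}}{\Psi_t}\ge1+\kappa^{-2}\|q-h_{t+1}p\|_*^2\ge\frac{n^7}{8\cdot10^5}\ge n^6.$$
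This proves the claim.

Therefore $\Phi_K\Psi_K\ge n^{6(K-1)}$. Since $\Psi_K\le n^K\Phi_K$, we get $\Phi_K\ge n^{2K}$. All singular values of $Y_K$ are at most $\sqrt K$. If exactly $k'$ of them exceed $\kappa$, then $\Phi_K\le2^Kn^{25k'}$. Hence at least $k=\lceil K/25\rceil$ singular values exceed $\kappa$.

**Step 5: Counting records.** Fix a record whose $K$ listed queries form a matrix $Y$ with at least $k$ singular values above $\kappa$. For each $j\le d$, the vector $V_j=(v_z(j))_z$ is uniform on $[-1,1]^{3K+1}$.

If all listed queries have toll at most $9$, then $Y^\top V_j$ lies in a ball of radius $9\sqrt n/M$ whose center is fixed by the record. Express $V_j$ in an orthonormal basis of left singular vectors of $Y$. Then $k$ coordinates are confined to intervals of length $18\sqrt n/(M\kappa)$, and the others lie in $[-\sqrt n,\sqrt n]$. Comparing volumes, the probability is at most
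$$\Big(\frac{9\sqrt n}{M\kappa}\Big)^k n^{n/2}\le M^{-k/2},$$
where we used $M\ge n^{8n}$.

The $d$ vectors $V_j$ are independent. By (2) and Steps 3 and 4, the success probability is at most
$$\frac1{35}+n^Q\,2^{Q+K}\,\varepsilon^{dK/100}.$$
It reaches $2/3$ only if $Q=\Omega(n^2\log(1/\varepsilon)/\log n)$. ∎

### A.5 Proof of Theorem 4.4

Set $\beta=(1-\rho)/20$ and $N=\lfloor n/4\rfloor$, and let
$$\lambda=\beta^2,\quad M=\frac2{\beta^2},\quad \gamma=\frac{5(M+2)\ln n}\beta,\quad s=\Big\lceil\frac\gamma\beta\Big\rceil,\quad K=\Big\lfloor\frac{\beta N}{2(M+2)s}\Big\rfloor.$$
Let $d$ be the largest power of two at most $\min\{n/8,\ \beta^8/(64\varepsilon^2)\}$. For large $n$ we have $d\ge2$.

**The game.** The actions of $S$ are action $0$, a set of $N$ *slots*, and one *guard* $z'$ for each slot $z$. Draw uniformly random disjoint *teams* $T_1,\dots,T_K$ of $s$ slots each. Members of $T_k$ have level $k$, and all other actions have level $0$.

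Let $S(i,j)$ be the sign of the level of $i$ minus the level of $j$. Then add $\gamma$ to each $S(z',z)$ and subtract it from $S(z,z')$. All members of $T_k$ share one vector $v_k$, and these vectors are independent and uniform. Other actions have the zero vector.

Let $A$ be the result of the toll construction. Its entries are bounded by $B=1+\gamma+G$. We have $\varepsilon G\le1/4$, so $\varepsilon B\le1/2$ when $c_\rho$ is small enough.

**The oracle.** Let $A_k$ be the game built in the same way from only the first $k$ teams, and let $\tau_k$ be its toll. Say that $y$ *clears stage $k$* if
$$y(T_k)\ge\beta\qquad\text{and}\qquad\tau_k(y)\le1/\beta.$$
The ideal oracle starts at $k=1$. Given $y$, it increases $k$ as long as $y$ clears the current stage. It then returns the lowest-index best response in $A_k$. If stage $K$ is cleared, it halts.

The actual oracle copies the ideal one until that one halts or gives an invalid answer, and answers exactly from then on. It therefore always has quality $\rho$, and it suffices to analyze the ideal run.

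**The answers are valid.** Consider a query $y$ answered in stage $k$. Let $m$ be its largest weight on a slot, and let $F=y(T_{k+1}\cup\dots\cup T_K)$. The run so far depends only on the first $k$ teams and vectors. Given these, the later teams form a uniform subset of the remaining slots, of density at most $Ks/N$. By Lemma 2, except with probability $n^{-5}$,
$$(M+2)F\le\beta(1+\gamma m).\tag{8}$$

Assume (8). Let $\phi$ be the best payoff against $y$ in $A_k$, and let $\tau=\tau_k(y)$. Some member of $T_k$ has a guard of weight at most $1/s$. The best guard, the best clone, and this member give, respectively,
$$\phi\ge\gamma m-1,\qquad \phi\ge\tau-1,\qquad \phi\ge1-y(T_k)-\beta-\beta^2\tau.\tag{9}$$

By Lemma 1(b), members of later teams have payoff at most $1+\beta^2\tau$ in $A$. If $\tau>1/\beta$, this is at most $\tau-1\le\phi$. Otherwise $y(T_k)<\beta$, since stage $k$ was not cleared. Then $\phi\ge1-3\beta$, and later teams have payoff at most $1+\beta$. In both cases $\phi\ge0.85$, and later teams have payoff at most $(1+5\beta)\phi$.

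For every other action, the rows of $A$ and $A_k$ differ only on later teams, and by at most $M+2$ per entry. By (8) and (9), its payoffs in the two games differ by at most $\beta(2+\phi)\le5\beta\phi$.

The answer $i$ is one of these actions, because slots outside the first $k$ teams have nonpositive payoff in $A_k$. Thus
$$f(y)\le(1+5\beta)\phi,\qquad A(i,y)\ge(1-5\beta)\phi\ge(1-10\beta)f(y)\ge\rho f(y).$$
The answer is valid. Also $f(y)\ge0.75\cdot0.85>\varepsilon B$, so $y$ is not a solution.

**The last stage is rarely cleared.** Condition on the teams, and fix a record listing queries $y^1,\dots,y^K$. Given $v_1,\dots,v_{k-1}$, the event that $y^k$ clears stage $k$ confines each coordinate of $v_k$ to an interval of length at most $2/(M\beta^2)=1$. So the listed queries clear all stages with probability at most $2^{-dK}$.

By (2), the success probability is at most
$$Qn^{-5}+n^Q\,2^{Q+K}\,2^{-dK}.$$
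This is $o(1)$ for $Q\le dK/(4\log_2(2n))$. For fixed $\rho$, we have $K=\Omega(n/\log n)$ and $d=\Omega(\min\{n,\varepsilon^{-2}\})$, which gives the bound. ∎

### A.6 Proof of Theorem 4.5

Set
$$N=\lfloor n/4\rfloor,\qquad\gamma=5000\ln n,\qquad s=\lceil8\gamma\rceil,\qquad K=\lfloor N/(2000s)\rfloor.$$

**The game.** There are $N$ slots, and a *ladder* of $K$ rungs with $2000s$ actions each. Every slot and ladder action has its own guard. Draw disjoint teams $T_1,\dots,T_K$ of $s$ slots as in A.5. For all $k,l\le K$, independently draw a uniform set $U_{k,l}$ of $s$ actions from rung $l$.

The payoff matrix is the sum of the following terms, each completed by skew-symmetry.

1. A member of $T_k$ gains $4$ against guards, slots in no team, and earlier teams.
2. A member of $T_k$ gains $-1$ against $\bigcup_lU_{k,l}$, and $3$ against all other ladder actions.
3. A ladder action gains $2$ against actions on lower rungs.
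4. A guard gains $\gamma$ against its own action.

The entries are bounded by $B=\gamma+4$, so $\varepsilon B<0.3$ when $c$ is small enough.

**The oracle.** Order the pairs $(k,l)$ lexicographically. Let $A_{k,l}$ be the game built from only $T_1,\dots,T_k$ and the sets up to $U_{k,l}$. The ideal oracle answers query number $(k-1)K+l$ with the lowest-index best response in $A_{k,l}$. As in A.5, the actual oracle switches to exact answers if this is ever invalid.

Let $y$ be that query, and let $m$ be its largest weight on a slot or ladder action. Define
$$Z=T_{k+1}\cup\dots\cup T_K\cup U_{k,l}\cup\dots\cup U_{k,K},\qquad F=y(Z).$$
In the ideal run, $y$ is determined by $T_1,\dots,T_k$ and the sets before $U_{k,l}$. Condition on these. Lemma 2 with $\pi=1/2000$ shows that, except with probability $n^{-5}$,
$$F\le(1+\gamma m)/1000.$$
Assume this holds, and let $\phi$ be the best payoff against $y$ in $A_{k,l}$. The best guard shows that $\gamma m\le\phi+4$. Hence
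$$F\le(5+\phi)/1000.\tag{10}$$

**Some revealed action has a constant payoff.** Choose $z\in T_k$ and $w\in U_{k,l}$ whose guards each have weight at most $1/s$. Leaving out term 4, the sum $A_{k,l}(z,j)+A_{k,l}(w,j)$ is bounded below as follows.

| Action $j$ | Lower bound |
|---|---|
| A guard, or a slot outside $T_1,\dots,T_k$ | $4+0$ |
| In $T_1,\dots,T_{k-1}$ | $4-3$ |
| In $T_k$ | $0+1$ |
| In $U_{k,1},\dots,U_{k,l-1}$ | $-1+2$ |
| In $U_{k,l}$ | $-1+0$ |
| Any other ladder action | $3-2$ |

The sum is at least $1$ except on $U_{k,l}\subseteq Z$. Term 4 costs at most $2\gamma/s\le1/4$ in total. So $2\phi\ge3/4-2F$, and (10) gives $\phi\ge0.36$.

**The answer is valid.** The answer $i$ is not a slot outside $T_1,\dots,T_k$, since those have nonpositive payoff in $A_{k,l}$. For any other action $i$, the entry $A(i,j)$ can be smaller than $A_{k,l}(i,j)$ only when $j\in Z$, and then by at most $8$. By (10) and $\phi\ge0.36$,
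$$A(i,y)\ge\phi-8F\ge0.88\,\phi>0.3.$$
So $y$ is not a solution. In the true game, guards have payoff at most $\gamma m$ and other actions at most $4$. Hence $f(y)\le\phi+4$, and
$$\frac{A(i,y)}{f(y)}\ge\frac{0.88\,\phi}{\phi+4}\ge\frac{0.88\cdot0.36}{4.36}>\frac1{14}.$$

By a union bound, an algorithm with $Q\le K^2$ succeeds with probability at most $n^{-3}$. Since $K^2=\Omega(n^2/\log^2n)$, the theorem follows. ∎
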